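\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\VG}{\mathcal{V}(\mathcal{G})}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\fq}{\mathbb{F}_q}
\newcommand{\mrq}{\mathsf{minrk}_q}

\begin{document}

\title{A Greedy Algorithm for Min-Ranks of Graphs\\ with Simple Tree Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A connected graph has a \emph{simple tree structure} if it consists of disjoint
pieces joined by single edges in the pattern of a rooted tree. The pieces come
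from finitely many fixed hereditary families, for which membership and min-rank
can be determined in polynomial time. Dau and Chee (2013) proved that the
min-rank of such a graph can be computed in polynomial time, if a structure is
given in which each piece meets the edges to its children in a constant or
logarithmic number of vertices.

We give a short, self-contained proof of their theorem. The min-rank is the sum
of the min-ranks of the pieces, once certain vertices have been deleted by a
greedy rule. The only linear algebra needed is the rank bound for block
triangular matrices. The proof requires no bound on the number of connecting
vertices, which answers a question of Dau and Chee, and the structure need not
be given. We also give a short proof of their recognition theorem, in which the
number of connecting vertices is bounded by a constant.
\end{abstract}

\section{Introduction}

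\subsection{Background}

In Index Coding with Side Information (ICSI), proposed by Birk and
Kol~\cite{BirkKol}, a sender broadcasts to receivers who already hold some of the
messages, and tries to use as few transmissions as possible. Bar-Yossef
\emph{et al.}~\cite{BarYossef} identified the length of a shortest scalar linear
solution with the \emph{min-rank} of a graph, a parameter that
Haemers~\cite{Haemers} had defined in his study of the Shannon capacity.
Peeters~\cite{Peeters} proved that computing this parameter is NP-hard, so it is
natural to look for tractable families of graphs.

Perfect graphs form one such family~\cite{BarYossef}. Berliner and
Langberg~\cite{BerlinerLangberg} added the outerplanar graphs, and gave a formula
for the min-rank of two graphs glued at a vertex. Building on that formula, Dau
and Chee~\cite{DauChee} showed how to combine tractable hereditary families along
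a tree. More recently, Perles and Weinstein~\cite{PerlesWeinstein} computed
min-ranks over a fixed field $\fq$ in time $q^{O(w^2)}\mathrm{poly}(n)$, when
the graph or its complement has treewidth $w$. Their result does not cover that
of Dau and Chee, where both treewidths may be large. We know of no earlier proof
of the latter result other than the original one.

\subsection{Our Contribution}

Fix a finite collection $\PP$ of hereditary families of graphs, for which
membership and min-rank can be determined in polynomial time. Let $\FF_\PP(c)$
consist of the connected graphs that can be cut into a rooted tree of members of
$\PP$, called nodes, joined by single edges, so that each node has at most $c$
vertices adjacent to its children. (Section~\ref{subsec:structures} has the
precise definitions.) The main theorem of Dau and Chee says that, given such a
structure, the min-rank of a graph of order $n$ can be computed in polynomial
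time if $c$ is a constant, or even if $c=O(\log n)$
\cite[Theorems~4.5 and~4.10]{DauChee}.

Their algorithm is a dynamic program. Its proof takes the gluing formula from
\cite{BerlinerLangberg}, handles the children attached to one vertex by an
induction, and then runs a second recursion over the subsets of the connecting
vertices of a node. That recursion costs a factor of order $2^c$.

Our proof uses none of these three steps. Let a leaf node be attached by the
edge $\{u,v\}$, with $v$ in the leaf. We record the min-rank of the leaf and
discard the leaf. If deleting $v$ would have lowered that min-rank, we discard
$u$ as well. Then we repeat. The rule is justified by a single lemma on bridges
(Lemma~\ref{lem:bridge}), which is proved by striking out one row and one column
of a matrix. Since the rule never branches, $c$ plays no role.
Theorem~\ref{thm:main} therefore holds for all graphs with a simple tree
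structure over $\PP$, which answers Open Problem~I of~\cite{DauChee}.

Dau and Chee also recognize the members of $\FF_\PP(c)$ in polynomial time, for
constant $c$ \cite[Theorem~4.11]{DauChee}. This is no longer needed to compute
min-ranks, but we reprove it too (Theorem~\ref{thm:recognition}). One recurrence
replaces their splitting and merging phases and the nine lemmas that analyze them.

Several ingredients have precedents. The identity in Lemma~\ref{lem:bridge} can
also be obtained by applying the formula of~\cite{BerlinerLangberg} at both ends
of the bridge, and the test of whether deleting $v$ lowers the min-rank appears in
\cite[Lemma~4.8]{DauChee}. Analogous bridge formulas are known for the
characteristic polynomial~\cite{Schwenk} and for the minimum rank of symmetric
matrices with a prescribed pattern~\cite{BarioliFallatHogben}. When all nodes are
single vertices, our rule is the classical greedy method for a largest independent
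set of a tree. Cutting at all bridges, trying every root, and enumerating sets of
at most $c$ connecting vertices are ideas from the recognition algorithm
of~\cite{DauChee}. What we contribute is the direct proof of the bridge identity,
its use as a deletion rule, and the recurrence for recognition. No result of these
papers is used in our proofs.

\subsection{Organization}

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:icsi} recalls
the min-rank and its role in index coding. Both theorems are proved in
Section~\ref{sec:main}. Section~\ref{sec:open} lists two questions that remain.

\section{Notation and Definitions}
\label{sec:notation}

Write $[k]=\{1,\ldots,k\}$, and fix a finite field $\fq$. Graphs are finite,
simple and undirected, except in Remark~\ref{rem:directed}. A graph $\G$ has
vertex set $\VG$ and order $n=|\VG|$, and $\G[X]$ is the subgraph induced by
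$X\subseteq\VG$. We abbreviate $X\setminus\{v\}$ to $X-v$, whether or not
$v\in X$. An edge \emph{leaves} $X$ if exactly one of its endpoints is in $X$.
A \emph{bridge} is an edge that lies on no cycle.

For a matrix $\bM=(m_{x,y})$, let $\bM[X,Y]$ be the submatrix with rows in $X$
and columns in $Y$. We use one standard fact: \emph{the rank of a block
triangular matrix is at least the sum of the ranks of its diagonal blocks.}
Indeed, choose a largest nonsingular submatrix of each diagonal block. The chosen
rows and columns together form a nonsingular block triangular submatrix.

\section{Index Coding and Min-Ranks}
\label{sec:icsi}

In the ICSI instance described by a graph $\G$, every vertex is a receiver. It
wants its own message, an element of $\fq$, and knows the messages of its
neighbors. The least number of linear combinations of the messages that must be
broadcast to satisfy all receivers is the following quantity~\cite{BarYossef}.

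\begin{definition}[\cite{Haemers}]
A matrix $\bM$ over $\fq$, with rows and columns indexed by $\VG$, \emph{fits}
$\G$ if its diagonal entries are nonzero and $m_{x,y}=0$ for all distinct
nonadjacent $x$ and $y$. The \emph{min-rank} $\mrq(\G)$ is the least rank of such
a matrix.
\end{definition}

When $\G$ is understood, we write $\mu(X)=\mrq(\G[X])$, with
$\mu(\varnothing)=0$. The all-one matrix shows that $\mu(X)=1$ if $X$ is a single
vertex or a pair of adjacent vertices.

\begin{lemma}[Folklore]
\label{lem:folklore}
If $X,Y\subseteq\VG$ are disjoint, then
\[
\mu(X)\le\mu(X\cup Y)\le\mu(X)+\mu(Y).
\]
The second inequality is an equality if no edge joins $X$ to $Y$.
\end{lemma}

\begin{proof}
If $\bM$ fits $\G[X\cup Y]$, then $\bM[X,X]$ fits $\G[X]$. Conversely, a block
diagonal matrix whose two blocks fit $\G[X]$ and $\G[Y]$ fits $\G[X\cup Y]$. If
no edge joins $X$ to $Y$, every matrix fitting $\G[X\cup Y]$ has this form.
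\end{proof}

In particular, deleting a vertex lowers the min-rank by zero or one.

\section{Min-Ranks of Graphs with Simple Tree Structures}
\label{sec:main}

\subsection{Simple Tree Structures}
\label{subsec:structures}

The setting is that of~\cite{DauChee}. Throughout, $\PP$ is a fixed finite
collection of families of graphs such that, for each family,
\begin{enumerate}
\item[(P1)] induced subgraphs of members are members (the family is
\emph{hereditary});
\item[(P2)] membership can be tested in polynomial time;
\item[(P3)] the min-rank over $\fq$ of a member can be computed in polynomial time.
\end{enumerate}
We write $\G\in\PP$ if $\G$ lies in one of the families.

\begin{definition}[\cite{DauChee}]
A \emph{simple tree structure} (over $\PP$) of a connected graph $\G$ consists of
a partition of $\VG$ into nonempty sets $V_1,\ldots,V_k$, called \emph{nodes},
and a rooted tree $T$ on $[k]$, such that
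\begin{enumerate}
\item[(R1)] $\G[V_i]\in\PP$ for every $i$;
\item[(R2)] at most one edge of $\G$ joins any two distinct nodes;
\item[(R3)] an edge joins distinct nodes $V_i$ and $V_j$ exactly when $i$ and $j$
are adjacent in $T$.
\end{enumerate}
\end{definition}

If $i$ is not the root, let $p(i)$ be its parent, and let $\{u_i,v_i\}$ be the
edge with $u_i\in V_{p(i)}$ and $v_i\in V_i$. The vertex $u_i$ is a
\emph{downward connector} (DC) of $V_{p(i)}$. Several children may share a DC.
For a given $c>0$, a simple tree structure is \emph{relevant} if each node has at
most $c$ DCs, and $\FF_\PP(c)$ is the family of connected graphs that have a
relevant tree structure.

\subsection{A Greedy Algorithm for Min-Ranks}

\begin{theorem}
\label{thm:main}
Let $\PP$ satisfy (P1), (P2), and (P3). There is a polynomial time algorithm that
decides whether a given connected graph $\G$ has a simple tree structure over
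$\PP$ and, if it has one, computes $\mrq(\G)$.
\end{theorem}

The number of DCs is unrestricted, so this contains Theorems~4.5 and~4.10
of~\cite{DauChee}. The proof rests on the following lemma.

\begin{lemma}
\label{lem:bridge}
Let $A,B\subseteq\VG$ be disjoint sets joined by exactly one edge $\{u,v\}$, where
$u\in A$ and $v\in B$. Then
\begin{equation}
\label{eq:min}
\mu(A\cup B)=\min\big\{\mu(A)+\mu(B),\ \ \mu(A-u)+1+\mu(B-v)\big\}.
\end{equation}
Consequently,
\begin{equation}
\label{eq:rule}
\mu(A\cup B)=\mu(B)+
\begin{cases}
\mu(A-u), & \text{if } \mu(B-v)<\mu(B),\\
\mu(A), & \text{otherwise.}
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Both terms in \eqref{eq:min} are upper bounds, by Lemma~\ref{lem:folklore} applied
to the partitions $A,B$ and $A-u,\{u,v\},B-v$.

For the lower bound, let $\bM$ fit $\G[A\cup B]$. The only entry of $\bM[A,B]$
that can be nonzero is $m_{u,v}$. If $m_{u,v}=0$, then $\bM$ is block triangular,
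and its rank is at least $\mu(A)+\mu(B)$. If $m_{u,v}\ne0$, strike out row $v$ and
column $u$. What remains is
\[
\begin{array}{c|ccc}
     & A-u          & v       & B-v\\ \hline
A-u  & \bM[A-u,A-u] & 0       & 0\\
u    & *            & m_{u,v} & 0\\
B-v  & *            & *       & \bM[B-v,B-v]
\end{array}
\]
This matrix is block triangular, so the rank of $\bM$ is at least
$\mu(A-u)+1+\mu(B-v)$. This proves \eqref{eq:min}.

If $\mu(B-v)=\mu(B)-1$, the second term in \eqref{eq:min} is $\mu(A-u)+\mu(B)$,
which is at most the first. Otherwise $\mu(B-v)=\mu(B)$, and the second term is
$\mu(A-u)+1+\mu(B)$, which is at least the first. This proves \eqref{eq:rule}.
\end{proof}

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1}\\
\textbf{Input:} A graph $\G$ with a simple tree structure $V_1,\ldots,V_k$,
numbered so that every child precedes its parent.
\begin{enumerate}
\item Set $W_i:=V_i$ for all $i\in[k]$.
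\item For $i=1,\ldots,k-1$: if $\mu(W_i-v_i)<\mu(W_i)$, set
$W_{p(i)}:=W_{p(i)}-u_i$.
\item Return $\mu(W_1)+\cdots+\mu(W_k)$.
\end{enumerate}
}}
\end{center}

\begin{lemma}
\label{lem:correct}
Algorithm~1 returns $\mrq(\G)$ in polynomial time.
\end{lemma}

\begin{proof}
We show that after $i$ rounds of Step~2,
\begin{equation}
\label{eq:invariant}
\mrq(\G)=\mu(W_1)+\cdots+\mu(W_i)+\mu(W_{i+1}\cup\cdots\cup W_k).
\end{equation}
This is trivial for $i=0$, and for $i=k-1$ it says that the output is correct.

At the start of round $i$, put $B=W_i$ and $A=W_{i+1}\cup\cdots\cup W_k$. The
round leaves $W_1,\ldots,W_i$ unchanged and turns $A$ into a set $A'$, so it
suffices to show that $\mu(A\cup B)=\mu(B)+\mu(A')$. As the children of $i$
precede $i$, no edge other than $\{u_i,v_i\}$ can join $A$ to $B$. If $u_i\in A$
and $v_i\in B$, the required equality is \eqref{eq:rule}. Otherwise the round
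deletes nothing and no edge joins $A$ to $B$, so Lemma~\ref{lem:folklore} applies.

The algorithm needs at most $2k-1$ values of $\mu$, each for a subset of a node.
By (P1)--(P3), each value is found in polynomial time.
\end{proof}

This already proves the main theorem of~\cite{DauChee}, in which the tree
structure is given. It remains to find a structure when none is given.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Delete all bridges of $\G$, and let $C_1,\ldots,C_h$ be the vertex sets of the
resulting components. Contracting these sets in $\G$ leaves a connected multigraph
whose edges are all bridges, that is, a tree. So they satisfy (R2) and (R3), with
any root. In any simple tree structure of $\G$, the edges between nodes are
bridges, so each $C_i$ lies inside a node and $\G[C_i]\in\PP$ by (P1). Hence $\G$
has a simple tree structure if and only if $C_1,\ldots,C_h$ satisfy (R1). Test
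this using (P2) and, if it holds, run Algorithm~1 on these sets.
\end{proof}

\begin{example}
Let the root $V_3$ induce a cycle $(a_1,\ldots,a_5)$. Let $V_1$ be a single vertex
attached to $a_1$, and let $V_2$ induce a triangle attached by one edge to $a_3$.
Deleting $v_1$ lowers $\mu(W_1)$ from one to zero, so $a_1$ is removed. Deleting
$v_2$ leaves $\mu(W_2)$ equal to one, so $a_3$ stays. Now $W_3$ induces a path on
four vertices, of min-rank two. The whole graph has min-rank $1+1+2=4$.
\end{example}

\begin{remark}
\label{rem:directed}
For a directed graph, a fitting matrix has nonzero diagonal and has $m_{x,y}=0$
whenever $x\ne y$ and $(x,y)$ is not an arc. Let $\PP$ consist of families of
directed graphs satisfying (P1)--(P3), and read connectivity, (R2), and (R3) in
the underlying simple graph. If both arcs between $u$ and $v$ are present, the
proof of Lemma~\ref{lem:bridge} is unchanged. If only one is present, every
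fitting matrix is block triangular, so $\mu(A\cup B)=\mu(A)+\mu(B)$. Thus
Theorem~\ref{thm:main} holds for directed graphs as well: Algorithm~1 just skips
the rounds in which $\{u_i,v_i\}$ carries a single arc.
\end{remark}

\subsection{Recognizing the Graphs in $\FF_\PP(c)$}

\begin{theorem}[{\cite[Theorem~4.11]{DauChee}}]
\label{thm:recognition}
Let $\PP$ satisfy (P1), (P2), and (P3), and let $c>0$ be a constant. There is a
polynomial time algorithm that decides whether a given connected graph $\G$
belongs to $\FF_\PP(c)$ and, if it does, returns a relevant tree structure.
\end{theorem}

Fix a vertex $r$ of $\G$. A \emph{branch} is a set $S\subseteq\VG-r$ such that
exactly one edge $\{u,v\}$ leaves $S$. If $v$ is the endpoint in $S$, we call $v$
the \emph{top} of $S$ and say that $S$ \emph{hangs from} $u$. We also count $\VG$
as a branch. Its top is $r$, and it hangs from no vertex.

In a spanning tree of $\G$ rooted at $r$, each branch consists of its top and all
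descendants of its top, and it hangs from the parent of its top, if there is one.
Hence there are at most $n$ branches, each induces a connected graph, and any two
are nested or disjoint. Moreover, if $S'$ hangs from a vertex of a branch $S$,
then $S'$ is contained in $S$ and misses the top of $S$.

Call a branch $S$ \emph{good} if $\G[S]$ has a relevant tree structure whose root
node contains the top of $S$. For $U\subseteq S$, let $R(S,U)$ be what remains of
$S$ after removing all good branches that hang from vertices of $U$.

\begin{lemma}
\label{lem:good}
A branch $S$ is good if and only if $\G[R(S,U)]\in\PP$ for some $U\subseteq S$
with $|U|\le c$.
\end{lemma}

\begin{proof}
Suppose that $S$ is good, and let $U$ be the set of DCs of the root node in a
structure that shows this. For a child of the root, let $S'$ be the union of that
child and its descendants. The set $S'$ misses the top of $S$, which is the only
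vertex of $S$ that can equal $r$ or have a neighbor outside $S$. So $S'$ is a
branch hanging from a vertex of $U$, and the structure it inherits shows that it
is good. Therefore $R(S,U)$ is contained in the root node, and (P1) gives
$\G[R(S,U)]\in\PP$.

Conversely, let $|U|\le c$ and $R=R(S,U)$, and suppose that $\G[R]\in\PP$. The
maximal removed branches partition $S\setminus R$, and $R$ contains the top of
$S$. Each of these branches hangs from a vertex of $U\cap R$, since a removed
branch containing that vertex would be strictly larger. Take $R$ as the root
node, and attach below it the structures that show these branches to be good.
The root has at most $|U|$ DCs, and every other node keeps its DCs. So $S$ is good.
\end{proof}

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 2}\\
\textbf{Input:} A connected graph $\G$.
\begin{enumerate}
\item For each $r\in\VG$, go through the branches $S$ in order of increasing size.
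Declare $S$ good if $\G[R(S,U)]\in\PP$ for some $U\subseteq S$ with $|U|\le c$,
and in that case store the structure built in Lemma~\ref{lem:good}.
\item If $\VG$ was declared good for some $r$, return its structure. Otherwise
report that $\G\notin\FF_\PP(c)$.
\end{enumerate}
}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:recognition}]
By definition, $\G\in\FF_\PP(c)$ exactly when $\VG$ is good for some $r$. The set
$R(S,U)$ depends only on which smaller branches are good, so Algorithm~2 is
correct by Lemma~\ref{lem:good}. It examines at most $n$ vertices $r$, at most $n$
branches for each $r$, and $O(n^c)$ sets $U$ for each branch. By (P2), each
examination takes polynomial time.
\end{proof}

\section{Open Problems}
\label{sec:open}

Two questions of Dau and Chee are not settled by the arguments above.

\medskip\noindent\textbf{Open Problem I.}
Can graphs having a simple tree structure with at most $c\log n$ DCs per node be
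recognized in polynomial time \cite[Open Problem~II]{DauChee}? Algorithm~2 would
take time $n^{O(\log n)}$. By Theorem~\ref{thm:main}, the answer has no bearing on
the computation of their min-ranks.

\medskip\noindent\textbf{Open Problem II.}
Can the min-rank still be computed in polynomial time if a DC may be joined to a
child by two edges \cite[Open Problem~III]{DauChee}? The block $\bM[A,B]$ may then
have two nonzero entries, and Lemma~\ref{lem:bridge} does not apply.

\end{document}
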